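# On the Exact Asymptotics of Posterior Sampling for Linear Non-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a linear stochastic system controlled along a single trajectory by Thompson sampling. Each step applies the linear-quadratic gain of a fresh exact sample from the posterior under a Gaussian prior. No noise is injected, and no stabilizing controller or parameter set is supplied. The disturbance density is known, smooth and strongly log-concave. For Lebesgue-almost every system, we prove that the posterior concentrates at the rate $t^{-1/4}$, and we determine the limit laws of the information matrix, the estimation error and the regret. The limiting information is random, yet credible ellipsoids have asymptotically exact frequentist coverage. The limit law of the regret divided by $\sqrt T$ has mean strictly between $\sqrt6\,m\sqrt\kappa$ and $\sqrt8\,m\sqrt\kappa$, where $m$ is the input dimension and $\kappa$ is an explicit constant involving the Fisher information of the disturbance. In the same almost-everywhere, distributional sense, the best constant among controllers that know the horizon is exactly $2m\sqrt\kappa$.**

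## I. Introduction

Data generated by one fixed feedback gain do not determine the parameters $(A,B)$ of the system $x_{t+1}=Ax_t+Bu_t+w_t$. Kim, Kim and Yang [1] address this by cycling through randomly selected gains. For strongly log-concave disturbances, they show that the posterior concentrates as the number of independent rollouts grows. They ask what can be proved from a single trajectory, and which random gains identify the system efficiently.

A natural choice is to draw the gains from the posterior itself, which is Thompson sampling (TS). For linear-quadratic control, variants of TS have $\tilde O(\sqrt T)$ regret in the Bayesian [2] and frequentist [3]–[5] senses. These variants use a known admissible parameter set or an initial stabilizer. The work closest to ours is [6], which obtains $O(\sqrt T)$ Bayesian regret for strongly log-concave disturbances. It injects noise into the input and rejects samples outside an admissible set. All of these results are bounds on the order of growth.

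The order $\sqrt T$ is optimal for general systems [7], [8], and [9] determines when structural knowledge improves it. Exact asymptotics are known for certainty equivalence with injected noise [10], where the information matrix admits a deterministic normalization. Within an approximate regret model, [11] finds it best to explore at the start of a known horizon. We are not aware of an earlier limit law for TS in linear-quadratic control, or of a proof of the optimal leading constant.

In this paper, we analyze unmodified TS under Assumption 1 below. For almost every system, in all state and input dimensions, we obtain three results.

1. The sampled gains alone stabilize and identify the system (Theorem 1).
2. The normalized information, error and regret converge in law (Theorem 2). The information stays random, so the classical condition of Lai and Wei [12] for asymptotic normality fails. Credible ellipsoids are nevertheless asymptotically exact confidence sets.
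3. The optimal regret constant for a known horizon is $2m\sqrt\kappa$ (Theorem 3). TS, which does not use the horizon, exceeds it by a factor strictly between $\sqrt{3/2}$ and $\sqrt2$.

These constants are means of limit laws. We make no claim about the untruncated expected regret of TS.

The key observation is that TS has two sources of excitation of the same order: the spread of the posterior, and the motion of its center. The second does not average out. It leads to an ergodic diffusion in logarithmic time.

We borrow the passage from Bayesian to almost-everywhere statements from the Bayesian embedding method [13], and the exchange of the sample with the true parameter from [14]. Diffusion limits of TS for multi-armed bandits appear in [15], and invariant laws of such limits in [16]. Our lower bound is a data-dependent form of the van Trees argument [17], which [8] applies to adaptive control.

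## II. Preliminaries

### A. System and Disturbance Model

Consider
$$x_{t+1}=\Theta_*z_t+w_t,\qquad z_t=(x_t,u_t),\qquad x_1=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d=n+m$, and $\Theta_*=[A_*\ B_*]$ is unknown. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\Rightarrow$ for convergence in law. The positive constants $c,C$ may change from line to line.

**Assumption 1:** The $w_t$ are i.i.d. with mean zero, covariance $W$ and known density $e^{-\varphi}$. The Hessian $\nabla^2\varphi$ is Lipschitz, and $cI\preceq\nabla^2\varphi\preceq CI$.

The density is then bounded by a multiple of a Gaussian density. Hence $w_t$ and $\nabla\varphi(w_t)$ are sub-Gaussian, and the one-dimensional marginals of $w_t$ have uniformly bounded densities. Integration by parts gives $\mathbb E\nabla\varphi(w_t)=0$ and two expressions for the Fisher information:
$$J:=\mathbb E[\nabla\varphi(w_t)\nabla\varphi(w_t)^\top]=\mathbb E\nabla^2\varphi(w_t).$$

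**Remark 1:** After centering, the Gaussian, mixture and asymmetric disturbances tested in [1] all satisfy Assumption 1.

### B. Optimal Gains and Regret

The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. For stabilizable $\Theta=[A\ B]$, let $P$ be the stabilizing solution of the Riccati equation, and set
$$S=R+B^\top PB,\quad K=-S^{-1}B^\top PA,\quad F=A+BK,\quad Z=\begin{bmatrix}I\\K\end{bmatrix}.$$
These are smooth functions of $\Theta$. Let $X=FXF^\top+W$, and define
$$H=-J^{-1/2}PFX^{1/2},\qquad \kappa=|H|^2=\operatorname{tr}(J^{-1}PFXF^\top P).$$

Call $\Theta$ *regular* if it is stabilizable and $A$ is invertible. Regular parameters form an open set of full measure. On this set, $F=(I+BR^{-1}B^\top P)^{-1}A$ and $H$ are invertible.

With $S,K$ evaluated at $\Theta_*$, the regret is
$$\mathcal R_T=\sum_{t\le T}|v_t|^2,\qquad v_t=S^{1/2}(u_t-Kx_t).$$
Remark 2 relates it to the realized cost. The optimal trajectory $x^*_{t+1}=Fx^*_t+w_t$, $x_1^*=0$, satisfies
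$$\sum_{t\le T+1}|x_t-x_t^*|^2\le C\mathcal R_T,\qquad \frac1T\sum_{t\le T}x_t^*x_t^{*\top}\to X\ \text{ a.s.}\tag{1}$$

**Lemma 1:** Uniformly on compact sets of stabilizable parameters, the derivative of $K$ in the direction $\Delta=[\Delta_A\ \Delta_B]$ is
$$\mathrm dK[\Delta]=-S^{-1}\Delta_B^\top PF+O(|\Delta Z|).$$

*Proof:* We have $RK+B^\top PF=0$ and $P=Q+K^\top RK+F^\top PF$. Differentiating the second identity and using the first gives
$$\mathrm dP=F^\top \mathrm dP\,F+(\Delta Z)^\top PF+F^\top P\Delta Z.$$
Since $F$ is stable, $\mathrm dP=O(|\Delta Z|)$. Differentiating the first identity gives $S\,\mathrm dK=-\Delta_B^\top PF-B^\top(\mathrm dP\,F+P\Delta Z)$. ■

### C. Geometry of the Posterior

As in [1], the prior $\pi_1$ has independent $\mathcal N(0,1/\lambda)$ entries. The posterior is $\pi_t\propto e^{-U_t}$, where
$$U_t(\Theta)=\frac\lambda2|\Theta|^2+\sum_{s<t}\varphi(x_{s+1}-\Theta z_s).$$
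Let $\hat\Theta_t=[\hat A_t\ \hat B_t]=\arg\min U_t$ be the maximum a posteriori (MAP) estimator, and let $V_t=I+\sum_{s<t}z_sz_s^\top$. Assumption 1 gives the two-sided form of [1, Lemma 1]:
$$c|\Delta V_t^{1/2}|^2\le\nabla^2U_t[\Delta,\Delta]\le C|\Delta V_t^{1/2}|^2.$$
Comparing the posterior density with Gaussian densities, we obtain
$$\pi_t\big(|(\Theta-\hat\Theta_t)V_t^{1/2}|>r\big)\le Ce^{-cr^2}.\tag{2}$$

The next lemma shows that a sampled gain probes every poorly known direction.

**Lemma 2:** Let $\mathcal K$ be a compact set of regular parameters. For every unit vector $y\in\mathbb R^d$ and every $\delta>0$,
$$\pi_t\big(\Theta\in\mathcal K,\ |Z(\Theta)^\top y|\le\delta\big)\le C_{\mathcal K}\,\delta\,(y^\top V_ty)^{1/2}.$$

*Proof:* Fix a unit vector $e\in\mathbb R^n$, and condition on a line $\Theta_s=\Theta+s\,ey^\top$. The second derivative of $U_t$ along it is at most $Cy^\top V_ty$. The conditional density of $s$ is therefore at most $C(y^\top V_ty)^{1/2}$.

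Put $h(s)=Z(\Theta_s)^\top y=y_x+K(\Theta_s)^\top y_u$. By Lemma 1,
$$h'(s)=-(y_u^\top S^{-1}y_u)F^\top Pe+O(|h(s)|).$$
If $\Theta_s\in\mathcal K$ and $|h(s)|$ is small, then $|y_u|\ge c$, so $|h'(s)|\ge c$. Also, $h''$ is bounded near $\mathcal K$.

Thus, for small $\delta$, the set $\{s:\Theta_s\in\mathcal K,\ |h(s)|\le\delta\}$ meets each interval of a fixed small length in a set of diameter $O(\delta)$. A bounded number of such intervals cover it, so its measure is $O(\delta)$. For larger $\delta$ the claim is trivial because $V_t\succeq I$. ■

## III. System Identification via Posterior Sampling

### A. Main Algorithm

---
**Algorithm 1** Control and identification via posterior sampling

Input: $\lambda>0$

**for** $t=1,2,\dots$ **do**
1. Draw $\tilde\Theta_t\sim\pi_t$;
2. Apply $u_t=K(\tilde\Theta_t)x_t$;
3. Observe $x_{t+1}$ and form $\pi_{t+1}$.

**end for**

---

The sample is almost surely regular because $\pi_t$ has a density. Let $\mathcal F_t$ be the history just before $\tilde\Theta_t$ is drawn, and let $\mathcal G_t$ also include $\tilde\Theta_t$. All theorems concern a fixed $\Theta_*$. Some proofs use the Bayesian law $\overline{\Pr}$, with expectation $\overline{\mathbb E}$, under which $\Theta_*\sim\pi_1$.

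### B. Concentration Property

**Theorem 1:** Suppose that Assumption 1 holds. For almost every $\Theta_*$, Algorithm 1 almost surely satisfies
$$\liminf_{t\to\infty}\frac{\lambda_{\min}(V_t)}{\sqrt t}>0,\qquad |\hat\Theta_t-\Theta_*|+|\tilde\Theta_t-\Theta_*|=O\big(t^{-1/4}\sqrt{\log t}\big).$$
Moreover, $|x_t|=O(\sqrt{\log t})$, $x_t-x_t^*\to0$ and $\mathcal R_T=O(\sqrt T\log T)$ almost surely.

*Proof:* By Fubini's theorem, it suffices to work under $\overline{\Pr}$. Let $\Sigma_t=V_t^{-1}$ have largest eigenvalue $\sigma_t$, with unit eigenvector $y_t$. These are $\mathcal G_{t-1}$-measurable. With $q_t=z_t^\top\Sigma_tz_t$,
$$\operatorname{tr}\Sigma_t-\operatorname{tr}\Sigma_{t+1}=\frac{|\Sigma_tz_t|^2}{1+q_t}\ge\frac{\sigma_t^2(y_t^\top z_t)^2}{1+q_t}.\tag{3}$$

Given $\mathcal F_t$, both $\tilde\Theta_t$ and $\Theta_*$ have law $\pi_t$. Hence, given $\mathcal G_{t-1}$, the pair $(\tilde\Theta_t,x_t)$ has the law of $(\Theta,\Theta z_{t-1}+w)$, where $\Theta\sim\pi_{t-1}$ and $w$ is an independent disturbance. Note that $y_t^\top V_{t-1}y_t\le1/\sigma_t$. Lemma 2 and the bounded marginal densities of $w$ then give, for compact regular $\mathcal K$,
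$$\overline{\Pr}\big(\tilde\Theta_t\in\mathcal K,\ |y_t^\top z_t|\le\delta^2\sqrt{\sigma_t}\ \big|\ \mathcal G_{t-1}\big)\le C_{\mathcal K}\delta.\tag{4}$$

*Step 1: A growth bound.* Steer a controllable model to the origin in $n$ steps with minimum energy. This bounds $P$, and hence $K$, by a polynomial in $|\Theta|$ and $1/g(\Theta)$, where $g$ is the determinant of the $n$-step controllability Gramian. Since $g$ is a nonzero polynomial, $\log g$ is integrable under $\pi_1$. So is $\log(1+|Z|)$.

Each $\tilde\Theta_t$ has marginal law $\pi_1$, and
$$1+|z_{t+1}|\le(1+|z_t|)(1+|Z(\tilde\Theta_{t+1})|)(1+|\Theta_*|)(1+|w_t|).$$
Therefore
$$\overline{\mathbb E}\sum_{t\le T}\log(1+q_t)=\overline{\mathbb E}\log\det V_{T+1}\le CT.\tag{5}$$

*Step 2: A crude rate.* Consider the fractions of times $2\le t\le T$ at which the following events occur:

- (i) $q_t>T^{1/10}$;
- (ii) $\tilde\Theta_t\in\mathcal K$ and $|y_t^\top z_t|\le T^{-1/10}\sqrt{\sigma_t}$;
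- (iii) $\tilde\Theta_t\notin\mathcal K$.

By (5) and (4), their expectations are at most $C/\log T$, $C_{\mathcal K}T^{-1/20}$ and $\pi_1(\mathcal K^c)$.

Suppose $\sigma_T>T^{-1/10}$. At every time when none of (i)–(iii) occurs, the decrement (3) is at least $T^{-3/5}/2$. There are at most $2dT^{3/5}$ such times, so the three fractions sum to at least $1-o(1)$. Thus
$$\overline{\Pr}(\sigma_T>T^{-1/10})\le\pi_1(\mathcal K^c)+o(1).$$
Since $\mathcal K$ is arbitrary and $\sigma_t$ is nonincreasing, $\sigma_t\to0$ almost surely.

The posterior mean is a martingale whose mean squared error tends to zero by (2). It therefore converges to $\Theta_*$ almost surely. On $\{\Theta_*\in\operatorname{int}\mathcal K\}$ we get $\pi_t(\mathcal K^c)\to0$, so fraction (iii) tends to zero by the martingale strong law.

Along $T_k=2^{2^k}$, fractions (i) and (ii) have summable expectations and also tend to zero. Exhausting the regular set by countably many $\mathcal K$, we conclude that $\sigma_{T_k}\le T_k^{-1/10}$ eventually. By monotonicity, $\sigma_t\le t^{-1/20}$ eventually.

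*Step 3: Stability.* By (2) and the Borel–Cantelli lemma,
$$|(\Theta_*-\hat\Theta_t)V_t^{1/2}|+|(\tilde\Theta_t-\hat\Theta_t)V_t^{1/2}|=O(\sqrt{\log t}).\tag{6}$$
Thus $\tilde\Theta_t\to\Theta_*$ at a polynomial rate, and the closed-loop matrix tends to the stable matrix $F$ at that rate. Since $|w_t|=O(\sqrt{\log t})$, we get $|x_t|=O(\sqrt{\log t})$ and $x_t-x_t^*\to0$. By (1), $T^{-1}\sum_{t\le T}x_tx_t^\top\to X$.

*Step 4: The sharp rate.* On $\{\Theta_*\in\operatorname{int}\mathcal K\}$, for a large enough integer $r$, the times with $|z_{t-1}|\le r$ and $\pi_{t-1}(\mathcal K)\ge0.9$ have positive lower density. Fix a small $\delta$. At these times, the representation of $(\tilde\Theta_t,x_t)$ and (4) show that
$$|z_t|\le C_{\mathcal K,r}\quad\text{and}\quad|y_t^\top z_t|\ge\delta^2\sqrt{\sigma_t}$$
hold with conditional probability at least $1/2$. By the martingale strong law, they hold on a set of times of positive lower density.

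At each such time, the decrement (3) is at least $c(\operatorname{tr}\Sigma_t)^3$, so $(\operatorname{tr}\Sigma_t)^{-2}$ increases by at least $2c$. Hence $\sigma_t=O(t^{-1/2})$. The error bounds follow from (6). The regret bound follows by summing $|v_t|^2=O(t^{-1/2}\log t)|x_t|^2$ by parts. ■

**Remark 2:** Completing the square shows that the realized cost of Algorithm 1, minus that of the optimal controller under the same disturbances, equals
$$\mathcal R_T+2\sum_{t\le T}w_t^\top P(x_{t+1}-x^*_{t+1})+O(\log T).$$
The sum is a martingale with predictable variation $O(\mathcal R_T)$ by (1). The excess cost is thus $\mathcal R_T+o(\sqrt T)$ almost surely.

### C. Local Behavior of the Posterior

Fix a regular $\Theta_*$ for which Theorem 1 and (6) hold, and evaluate $S,K,Z,X,H,\kappa$ there. Put $\xi_t=X^{-1/2}x_t$ and $\zeta_t=(\xi_t,v_t)=:\mathcal Tz_t$. Represent $\Theta=\Theta_*+\Delta$ by
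$$\vartheta=\begin{bmatrix}a\\b\end{bmatrix},\qquad a=X^{1/2}(\Delta Z)^\top J^{1/2},\qquad b=S^{-1/2}\Delta_B^\top J^{1/2},$$
so that $\vartheta^\top\zeta_t=J^{1/2}\Delta z_t$. Hats and tildes mark the MAP estimator and the sample. Define
$$\mathcal V_t=\mathcal TV_t\mathcal T^\top,\quad M_t=\sum_{s<t}\zeta_s\nabla\varphi(w_s)^\top J^{-1/2},\quad E_t=\operatorname{diag}(t^{1/2}I_n,t^{1/4}I_m).$$
The columns of $M_t$ are orthogonal martingales, each with predictable variation $\mathcal V_t-\mathcal V_1$.

Let $r_t=2+\mathcal R_t/\sqrt t$, which is $O(\log t)$. For large $t$, the quadratic form of $E_t^{-1}\mathcal V_tE_t^{-1}$ at $(y_1,y_2)$ is at least $c|y_2|^2$ by Theorem 1. It is also at least $|y_1|^2/4-r_t|y_2|^2$, because $t^{-1}\sum_{s<t}\xi_s\xi_s^\top\to I$. Hence, with random constants,
$$c\,r_t^{-1}I\preceq E_t^{-1}\mathcal V_tE_t^{-1}\preceq Cr_tI.\tag{7}$$
By (6) and (7), $|\hat a_t|+|\tilde a_t|=O(t^{-1/2}\log t)$. Lemma 1 then gives
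$$v_t=\big(\tilde b_tH+O(t^{-1/2}\log t)\big)\xi_t.\tag{8}$$

**Lemma 3 (Bernstein–von Mises property):** Almost surely, the law of $\mathcal V_t^{1/2}(\vartheta-\hat\vartheta_t)$ under $\pi_t$ converges to that of a standard Gaussian matrix, in total variation and with all moments. Furthermore,
$$\mathcal V_t^{1/2}\hat\vartheta_t-\mathcal V_t^{-1/2}M_t\to0\quad\text{a.s.}\tag{9}$$

*Proof:* Since $\nabla^2\varphi$ is Lipschitz,
$$\begin{aligned}\nabla^2U_t(\Theta)[\Delta,\Delta]={}&|J^{1/2}\Delta V_t^{1/2}|^2+\sum_{s<t}(\Delta z_s)^\top(\nabla^2\varphi(w_s)-J)\Delta z_s\\&+O(|\Delta|^2)+O\Big(|\Delta V_t^{1/2}|^2\max_{s<t}|(\Theta-\Theta_*)z_s|\Big).\end{aligned}\tag{10}$$
By Theorem 1 and the martingale strong law, the $\xi\xi$, $\xi v$ and $vv$ blocks of $\sum_{s<t}(\nabla^2\varphi(w_s)-J)\otimes\zeta_s\zeta_s^\top$ are at most $t^{1/2+o(1)}$, $t^{1/4+o(1)}$ and $t^{o(1)}$.

In view of (7), the first term in (10) therefore approximates the Hessian with relative error $t^{-1/4+o(1)}$, uniformly on $|(\Theta-\Theta_*)V_t^{1/2}|\le\log t$. With (6) and the Gaussian domination behind (2), this proves the first claim.

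In the coordinates $\vartheta$, the gradient of $U_t$ at $\Theta_*$ is $-M_t+O(1)$. Integrating the Hessian from $\Theta_*$ to $\hat\Theta_t$ and using (6) proves (9). ■

We next remove the logarithmic factor from the regret.

**Lemma 4:** The sequences $r_t$ and $\mathcal V_t^{-1/2}M_t$ are bounded in probability.

*Proof:* The self-normalized inequality [18, Theorem 1], applied to each column of $M_t$, gives the following. For deterministic $\Gamma\succ0$, with probability at least $1-ne^{-y}$,
$$|(\mathcal V_t+\Gamma)^{-1/2}M_t|^2\le C\big(\log\det(I+\Gamma^{-1}\mathcal V_t)+y\big).$$
Apply this with $\Gamma=2^{-j}E_t^2$ and with $y+j$ in place of $y$, simultaneously for all $j\ge1$. Then select $j=\lceil\log_2r_t\rceil$. By (7),
$$|\mathcal V_t^{-1/2}M_t|^2\le C(\log r_t+\chi_t),\tag{11}$$
where $C$ is random and finite, and $\chi_t\ge0$ satisfies $\Pr(\chi_t>y)\le ne^{-y}$.

By (2), the variables $\tilde\chi_t=|(\tilde\Theta_t-\hat\Theta_t)V_t^{1/2}|^2$ have bounded moments. Theorem 1, (9) and (11) give
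$$|v_s|^2\le Cs^{-1/2}(1+|x_s^*|^2)(\log r_s+\chi_s+\tilde\chi_s).$$
The regret is nondecreasing, so $\log r_s\le\log r_t+\log(t/s)$ for $s\le t$. Summing over $s\le t$ and applying Markov's inequality yields $r_t\le O_{\Pr}(1)(1+\log r_t)$. Thus $r_t=O_{\Pr}(1)$, and (11) completes the proof. ■

### D. The Limit Law

We summarize the data by $Y_t=(\Lambda_t,\bar G_t,\eta_t,\rho_t)$, defined as follows.

- $\bar G_t$ is the lower left block of $E_t^{-1}\mathcal V_tE_t^{-1}$.
- $\Lambda_t$ is the Schur complement of the upper left block of that matrix. This block tends to $I$.
- The upper and lower blocks of $E_t^{-1}M_t$ are $\eta_t$ and $\rho_t+\bar G_t\eta_t$.

By (7) and Lemma 4, $(Y_t)$ is tight in the open state space $\{\Lambda\succ0\}$. By (9), up to $o_{\Pr}(1)$ terms,
$$t^{1/4}\hat b_t=\Lambda_t^{-1}\rho_t,\qquad |\mathcal V_t^{1/2}\hat\vartheta_t|^2=|\eta_t|^2+|\Lambda_t^{-1/2}\rho_t|^2,\qquad \frac{\mathcal R_t}{\sqrt t}=\operatorname{tr}\Lambda_t+|\bar G_t|^2.\tag{12}$$

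Write $G=\Lambda^{-1}\rho H$ and $D=G-\bar G$. Here $G$ is the normalized error of the MAP gain, and $\bar G$ is the normalized average of past gain errors. Consider the diffusion
$$\begin{aligned}\mathrm d\Lambda&=(DD^\top+\kappa\Lambda^{-1}-\tfrac12\Lambda)\,\mathrm d\tau,\\ \mathrm d\bar G&=(G-\tfrac34\bar G)\,\mathrm d\tau,\\ \mathrm d\eta&=-\tfrac12\eta\,\mathrm d\tau+\mathrm d\beta_1,\\ \mathrm d\rho&=-(\tfrac14\rho+D\eta)\,\mathrm d\tau+D\,\mathrm d\beta_1+\sqrt\kappa\,\Lambda^{-1/2}\mathrm d\beta_2,\end{aligned}\tag{13}$$
where $\beta_1,\beta_2$ are independent standard $n\times n$ and $m\times n$ Brownian motions. Denote its semigroup by $\mathsf P_\tau$. The terms $\kappa\Lambda^{-1}$ and $DD^\top$ are the two sources of excitation described in Section I.

**Lemma 5:** The diffusion (13) does not explode. If $Y_T\Rightarrow\nu$ along a sequence $T\to\infty$, and $t/T\to e^\tau$ with $\tau>0$, then $Y_t\Rightarrow\nu\mathsf P_\tau$.

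*Proof:* For $s$ in a bounded interval $[1,L]$ and $t=\lfloor sT\rfloor$, let
$$\mathcal V^{(T)}(s)=E_T^{-1}\mathcal V_tE_T^{-1},\qquad M^{(T)}(s)=E_T^{-1}M_t.$$
By monotonicity, (7) and Lemma 4, $\mathcal V^{(T)}$ and its inverse are bounded in probability, uniformly in $s$. So is $M^{(T)}$, by Doob's inequality after stopping its predictable variation. Lemma 3 gives, uniformly in $s$,
$$E_T\tilde\vartheta_t=\mathcal V^{(T)}(s)^{-1}M^{(T)}(s)+\mathcal V^{(T)}(s)^{-1/2}N_t+o_{\Pr}(1).\tag{14}$$
Given $\mathcal F_t$, the matrix $N_t$ has mean $o(1)$, covariance $I+o(1)$ and bounded moments.

By the martingale law of large numbers, the averages of
$$\xi_t\xi_t^\top,\qquad N_t\otimes\xi_t\xi_t^\top,\qquad N_t\otimes N_t\otimes\xi_t\xi_t^\top$$
over any fixed subinterval of $[1,L]$ converge to their means for independent standard Gaussian $\xi$ and $N$. With (8) and (14), this shows that $\mathcal V^{(T)}$ is tight with continuous limits.

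Locally square-integrable martingales are tight when their initial values are tight and their predictable variations are tight with continuous limits [19, Theorem VI.4.13]. Hence $M^{(T)}$ is tight. Its jumps are at most $T^{-1/2+o(1)}$, so its limits are continuous.

We may now freeze the coefficients of (14) on short intervals and use the averages above. Every joint limit $(\mathcal V,M)$ satisfies
$$\frac{\mathrm d\mathcal V}{\mathrm ds}=\mathcal C\mathcal C^\top,\qquad \mathcal C=\begin{bmatrix}I&0\\G^\circ&\sqrt\kappa\,(\Lambda^\circ)^{-1/2}\end{bmatrix}.$$
Here $G^\circ$ is the lower block of $\mathcal V^{-1}MH$, and $(\Lambda^\circ)^{-1}$ is the lower right block of $\mathcal V^{-1}$. The factor $\kappa$ arises as $\mathbb E|H\xi|^2$.

Stop $M^{(T)}$ just before $\operatorname{tr}\mathcal V^{(T)}$ exceeds a constant. Burkholder's inequality then bounds its fourth moments, so the martingale properties pass to the limit. Thus the columns of $M$ are orthogonal continuous local martingales with variation $\mathrm d\mathcal V$. Since $\mathcal C$ is invertible, Lévy's characterization gives $\mathrm dM=\mathcal C\,\mathrm d\beta$ for a standard Brownian motion $\beta$.

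These equations have locally Lipschitz coefficients. Since $\mathcal V(s)\succeq\mathcal V(1)$, the matrix $\mathcal C$ grows at most linearly in $M$. The solution is therefore global and unique in law.

Finally, compute $Y$ from $(E_s^{-1}\mathcal V(s)E_s^{-1},E_s^{-1}M(s))$ and put $s=e^\tau$. Itô's formula gives (13). ■

**Lemma 6:** The diffusion (13) has a unique invariant probability measure $\mu$. It has a density, and $Y_t\Rightarrow\mu$.

*Proof:* We first show that, for every compact set $\mathcal Y$ of states, there are $\tau,\alpha>0$ and a probability measure $\omega$ such that
$$\mathsf P_\tau(y,\cdot)\ge\alpha\,\omega\qquad(y\in\mathcal Y).\tag{15}$$

The diffusion vector fields span the $(\eta,\rho)$ directions. Since $H$ is invertible, varying $\rho$ produces an arbitrary variation $\delta G$. Modulo the $(\eta,\rho)$ directions, bracketing this variation with the drift once and twice gives
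$$(\delta\Lambda,\delta\bar G)=(\delta G\,D^\top+D\,\delta G^\top,\ \delta G)\quad\text{and}\quad(2\,\delta G\,\delta G^\top,\ 0).$$
These span the remaining directions, so the parabolic Hörmander condition holds everywhere. The transition kernels therefore have jointly smooth densities [20]. In particular, (15) holds on some neighborhood $\mathcal O$ of $y_0=(\sqrt{2\kappa}I,0,0,0)$.

In the associated control system, steer $(\eta,\rho)$ to zero in unit time and hold it there. Then $\bar G$ decays exponentially. Since $\Lambda^{-1}$ is the gradient of the concave function $\log\det\Lambda$,
$$\frac{\mathrm d}{\mathrm d\tau}|\Lambda-\sqrt{2\kappa}I|\le-\tfrac12|\Lambda-\sqrt{2\kappa}I|+|\bar G|^2.$$
All points of $\mathcal Y$ can thus be steered into $\mathcal O$ at a common time. By the support theorem [21], an open set reached by a controlled path is reached by the diffusion with positive probability. That probability is lower semicontinuous in the starting point, hence bounded below on $\mathcal Y$. This proves (15).

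Let $\mathcal M$ be the set of subsequential limits of the laws of $Y_t$. It is nonempty and tight. By Lemma 5, for every $\tau>0$, each element of $\mathcal M$ equals $\nu\mathsf P_\tau$ for some $\nu\in\mathcal M$.

Choose $\mathcal Y$ with $\nu(\mathcal Y)\ge1-\epsilon$ for all $\nu\in\mathcal M$. If $\nu,\nu'\in\mathcal M$ are at total variation distance $\delta$, the positive and negative parts of $\nu-\nu'$ each give $\mathcal Y$ mass at least $\delta-\epsilon$. By (15),
$$\|\nu\mathsf P_\tau-\nu'\mathsf P_\tau\|_{\rm TV}\le(1-\alpha)\delta+\alpha\epsilon.$$
The diameter of $\mathcal M$ is therefore at most $\epsilon$, for every $\epsilon>0$. So $\mathcal M$ consists of a single invariant measure $\mu$. The same inequality applied to two invariant measures gives uniqueness, and $\mu=\mu\mathsf P_1$ has a density. ■

Let $\mathcal I_t=V_{t,uu}-V_{t,ux}V_{t,xx}^{-1}V_{t,xu}$. This is the input energy that no single gain explains, and it measures the information about $B_*$.

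**Theorem 2:** Suppose that Assumption 1 holds. For almost every $\Theta_*$, Algorithm 1 has the following properties, where $(\Lambda,\bar G,\eta,\rho)\sim\mu$ and $N$ is an independent standard Gaussian $m\times n$ matrix.

1. The information and the MAP error satisfy
$$t^{-1/2}S^{1/2}\mathcal I_tS^{1/2}\Rightarrow\Lambda,\qquad t^{1/4}(\hat\Theta_t-\Theta_*)\Rightarrow J^{-1/2}N^\top\Lambda^{-1/2}S^{1/2}[-K\ \ I].$$
The matrix $\Lambda$ has a density, and $\Lambda\succeq\sqrt{2\kappa}I$.

2. The studentized error satisfies
$$|J^{1/2}(\hat\Theta_t-\Theta_*)V_t^{1/2}|^2\Rightarrow\chi^2_{nd}.$$
Hence the posterior mass and the frequentist coverage of the ellipsoid $\{\Theta:|J^{1/2}(\Theta-\hat\Theta_t)V_t^{1/2}|^2\le r\}$ both tend to $\Pr(\chi^2_{nd}\le r)$.

3. The regret satisfies $\mathcal R_T/\sqrt T\Rightarrow\mathcal R_\infty:=\operatorname{tr}\Lambda+|\bar G|^2$, and
$$\sqrt6\,m\sqrt\kappa\;<\;\mathbb E\mathcal R_\infty=4\kappa\,\mathbb E\operatorname{tr}\Lambda^{-1}=\tfrac32\,\mathbb E\operatorname{tr}\Lambda\;<\;\sqrt8\,m\sqrt\kappa.$$

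*Proof:* We have $\Lambda_t=t^{-1/2}S^{1/2}\mathcal I_tS^{1/2}$ and $\hat a_t=o(t^{-1/4})$. By Lemma 6 and (12), all the quantities above converge jointly in law. It remains to identify their limits.

Let $\bar K_t=V_{t,ux}V_{t,xx}^{-1}$. By Lemma 1, the value of $D$ at $Y_t$ is
$$t^{1/4}S^{1/2}\big(K(\hat\Theta_t)-\bar K_t\big)X^{1/2}+o_{\Pr}(1).$$
Integrate the joint convergence over the prior. Under $\overline{\Pr}$, the $\mathcal F_t$-measurable statistic
$$\Big(\hat\Theta_t,\ t^{-1/2}\mathcal I_t,\ t^{1/4}\big(K(\hat\Theta_t)-\bar K_t\big)\Big)$$
then has a limit that determines $(\Theta_*,\Lambda,D)$.

Given $\mathcal F_t$, the true parameter has law $\pi_t$. By Lemma 3, the conditional laws of
$$\mathcal I_t^{1/2}(\hat B_t-B_*)^\top J^{1/2}\quad\text{and}\quad|J^{1/2}(\hat\Theta_t-\Theta_*)V_t^{1/2}|^2$$
tend to the standard Gaussian and $\chi^2_{nd}$ laws. Each limit is therefore independent of $(\Theta_*,\Lambda,D)$.

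Conditioning on $\Theta_*$ proves part 2 for almost every $\Theta_*$. It also shows that, under $\mu$ and given $(\Lambda,D)$, the columns of $\Lambda^{-1}\rho$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors. This gives the error law in part 1, together with
$$\mathbb E[G\mid\Lambda,D]=0,\qquad \mathbb E|G|^2=\kappa\,\mathbb E\operatorname{tr}\Lambda^{-1}=:g.\tag{16}$$

Take a stationary solution of (13) on the whole time axis. Its smallest eigenvalue $\ell=\lambda_{\min}(\Lambda)$ satisfies $(\ell^2)'\ge2\kappa-\ell^2$. Integrating from the remote past gives $\Lambda\succeq\sqrt{2\kappa}I$. This completes part 1 and shows that $g\le m\sqrt{\kappa/2}$.

By (13),
$$\frac{\mathrm d}{\mathrm d\tau}\big(\operatorname{tr}\Lambda+|\bar G|^2\big)=|G|^2+\kappa\operatorname{tr}\Lambda^{-1}-\tfrac12\big(\operatorname{tr}\Lambda+|\bar G|^2\big).$$
Variation of constants from the remote past and Tonelli's theorem give $\mathbb E\mathcal R_\infty=4g$. The same argument for $\Lambda$ gives $\mathbb E\operatorname{tr}\Lambda=2(\mathbb E|D|^2+g)$.

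Since $\bar G=G-D$, (16) yields $\mathbb E|\bar G|^2=\mathbb E|D|^2+g$. Hence $4g=\frac32\mathbb E\operatorname{tr}\Lambda$. By the Cauchy–Schwarz inequality,
$$m^2\le\mathbb E\operatorname{tr}\Lambda\cdot\mathbb E\operatorname{tr}\Lambda^{-1}=\frac{8g^2}{3\kappa}.$$
Thus $\sqrt6\,m\sqrt\kappa\le4g\le\sqrt8\,m\sqrt\kappa$. Equality on either side would make $\Lambda$ deterministic, which is impossible because it has a density. ■

## IV. The Optimal Regret Constant

Consider any family of causal, possibly randomized controllers, one for each horizon $T$, that do not depend on $\Theta_*$. Define its regret constant by
$$\mathfrak c(\Theta_*)=\sup_{L>0}\ \limsup_{T\to\infty}\ \mathbb E\min\{\mathcal R_T/\sqrt T,\ L\}.$$
If $\mathcal R_T/\sqrt T$ converges in law, this is the mean of the limit. It never exceeds $\limsup_T\mathbb E\mathcal R_T/\sqrt T$, so the lower bound below also applies to expected regret.

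**Theorem 3:** Suppose that Assumption 1 holds. Every family of controllers satisfies $\mathfrak c\ge2m\sqrt\kappa$ at almost every $\Theta_*$. Some family attains equality at almost every $\Theta_*$.

*Proof of the lower bound:* Suppose instead that $\mathfrak c\le2m\sqrt\kappa-\delta$ on a compact regular set $\mathcal K$ of positive measure, with $\delta>0$. Work under $\overline{\Pr}$. By Fatou's lemma, along a subsequence, $\mathbf 1_{\mathcal K}(\Theta_*)\mathcal R_T/\sqrt T$ converges in law to a variable $\mathcal R$ with
$$\mathbb E\mathcal R\le\int_{\mathcal K}(2m\sqrt\kappa-\delta)\,\mathrm d\pi_1.\tag{17}$$
All sums below run over $t\le T$. On $\{\Theta_*\in\mathcal K\}$, (1) gives $T^{-1}\sum x_tx_t^\top\to X$ in probability and $\max_t|x_t|^2=O_{\Pr}(\sqrt T)$.

*Step 1: Localization.* Fix $\epsilon>0$, and let $\Theta'=\Theta_*+(\epsilon\sqrt T)^{-1/2}N'$ with an independent standard Gaussian matrix $N'$. The controller does not see $\Theta'$. Primes denote evaluation at $\Theta'$. By continuity of translation in $L^1$, $\mathbf 1_{\mathcal K}(\Theta')=\mathbf 1_{\mathcal K}(\Theta_*)$ with probability tending to one.

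Put $v_t'=S'^{1/2}(u_t-K'x_t)$ and
$$\mathcal E=\Big\{\Theta'\in\mathcal K,\ \ \sum|v_t'|^2\le L\sqrt T,\ \ \tfrac12X'\preceq\tfrac1T\sum x_tx_t^\top\preceq2X'\Big\}.$$
On $\{\Theta'\in\mathcal K\}$, outside an event of vanishing probability,
$$T^{-1/2}\sum|v'_t|^2\le C\big(\mathcal R_T/\sqrt T+|N'|^2/\epsilon\big).$$
Both $\mathcal R$ and $|N'|^2$ are integrable. Hence
$$p(L):=\limsup_T\overline{\Pr}\big(\{\Theta'\in\mathcal K\}\setminus\mathcal E\big)=o(1/L)\quad\text{as }L\to\infty.$$

Let $\bar K=(\sum u_tx_t^\top)(\sum x_tx_t^\top)^{-1}$ and $\bar v_t=S'^{1/2}(u_t-\bar Kx_t)$. On $\mathcal E$ we have $|\bar K-K'|\le C\sqrt L\,T^{-1/4}$ and $\sum|\bar v_t|^2\le L\sqrt T$. Define the affine map
$$f(\Theta)=T^{1/4}S'^{1/2}\big(K'+\mathrm dK_{\Theta'}[\Theta-\Theta']-\bar K\big)X'^{1/2}.$$
Orthogonality of the regression residuals gives, on $\mathcal E$,
$$\mathcal R_T/\sqrt T=T^{-1/2}\sum|\bar v_t|^2+|f(\Theta_*)|^2+o_{\Pr}(1).$$
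On $\mathcal E$, the two main terms are at most $C(L+|N'|^2/\epsilon)$, so they are uniformly integrable. Therefore
$$\mathbb E\mathcal R\ge\limsup_T\overline{\mathbb E}\Big[T^{-1/2}\sum|\bar v_t|^2+|f(\Theta_*)|^2;\ \mathcal E\Big].\tag{18}$$

*Step 2: Integration by parts.* Given the trajectory and $\Theta'$, the posterior potential is $U=U_{T+1}+\frac12\epsilon\sqrt T|\Theta-\Theta'|^2$. The event $\mathcal E$ and the map $f$ are determined by these data. For any direction $\Delta$ determined by them, the posterior expectations satisfy
$$\mathbb E[f_{ij}\,\partial_\Delta U]=\partial_\Delta f_{ij},\qquad \mathbb E[(\partial_\Delta U)^2]=\mathbb E\,\nabla^2U[\Delta,\Delta].$$
Consequently,
$$2\,\partial_\Delta f_{ij}\le\mathbb E\big[f_{ij}^2+\nabla^2U[\Delta,\Delta]\big].\tag{19}$$

For $i\le m$ and $j\le n$, with coordinate vectors $e_i,e_j$, take
$$\Delta_{ij}=T^{-1/4}\kappa'^{-1/2}J^{-1/2}H'e_je_i^\top S'^{1/2}[-\bar K\ \ I].$$
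On $\mathcal E$, Lemma 1 gives $\sum_{i,j}\partial_{\Delta_{ij}}f_{ij}=m\sqrt{\kappa'}+o(1)$. Direct calculation gives
$$\sum_{i,j}\nabla^2U(\Theta_*)[\Delta_{ij},\Delta_{ij}]=T^{-1/2}\sum\gamma_t|\bar v_t|^2+O(\epsilon)+o(1),$$
where $\gamma_t=\operatorname{tr}\big(H'^\top J^{-1/2}\nabla^2\varphi(w_t)J^{-1/2}H'\big)/\kappa'$. Summing (19) and integrating over $\mathcal E$ yields
$$\overline{\mathbb E}[2m\sqrt{\kappa'};\mathcal E]\le\overline{\mathbb E}\Big[T^{-1/2}\sum\gamma_t|\bar v_t|^2+|f(\Theta_*)|^2;\ \mathcal E\Big]+C\epsilon+o(1).\tag{20}$$

*Step 3: Removing the weights.* The $\gamma_t$ are bounded, with mean one given $\Theta_*$, $\Theta'$ and the history up to $u_t$. Expand $T^{-1/2}\sum(\gamma_t-1)|\bar v_t|^2$ using $\bar v_t=v_t'-S'^{1/2}(\bar K-K')x_t$.

On $\mathcal E$, the martingales $\sum(\gamma_t-1)v'_tx_t^\top$ and $\sum(\gamma_t-1)x_tx_t^\top$ are $O_{\Pr}(T^{1/2})$ and $O_{\Pr}(T^{3/4})$. The terms containing them are thus $o_{\Pr}(1)$. They are also bounded on $\mathcal E$, so their expectations vanish.

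The remaining term is $T^{-1/2}\sum(\gamma_t-1)|v_t'|^2$. Stop it just before $\sum|v'_t|^2$ exceeds $L\sqrt T$, which does not change it on $\mathcal E$. The stopped sum has mean zero given $\Theta'$ and is bounded by $CL$. Its expectation on $\mathcal E$ is therefore at most $CLp(L)+o(1)$.

Combining this with (18) and (20), for $L\ge1$,
$$\mathbb E\mathcal R\ge\int_{\mathcal K}2m\sqrt\kappa\,\mathrm d\pi_1-CLp(L)-C\epsilon.$$
Letting $L\to\infty$ and then $\epsilon\to0$ contradicts (17).

*Proof of attainment:* Let $T_0=\lceil T^{3/4}\rceil$. Primes now denote evaluation at $\hat\Theta_{T_0}$. Use three phases:

1. For $t<T_0$, run Algorithm 1.
2. For $T_0\le t<2T_0$, apply $u_t=K'x_t+(\sqrt{\kappa'T}/T_0)^{1/2}S'^{-1/2}\varepsilon_t$, with independent standard Gaussian $\varepsilon_t$.
3. Afterwards, apply the fixed gain $K(\hat\Theta_{2T_0})$.

Apply zero input if a required estimate is not regular.

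By Theorem 1, the first phase has regret $o(\sqrt T)$, and $|K'-K|=O(T_0^{-1/4}\sqrt{\log T})$. With $E=\operatorname{diag}(\sqrt{2T_0}\,I_n,T^{1/4}I_m)$, the law of large numbers gives
$$E^{-1}\mathcal V_{2T_0}E^{-1}\to\operatorname{diag}(I,\sqrt\kappa I),\qquad \max_{t<2T_0}|E^{-1}\zeta_t|\to0$$
in probability. The martingale central limit theorem therefore applies to $E^{-1}M_{2T_0}$, and strong convexity gives $E\hat\vartheta_{2T_0}=O_{\Pr}(1)$. The same two limits make the relative error in (10) $o_{\Pr}(1)$ on bounded sets of $E\vartheta$. Thus
$$T^{1/4}\hat b_{2T_0}\Rightarrow\kappa^{-1/4}N,\qquad \hat a_{2T_0}=O_{\Pr}(T^{-3/8}).$$

The second phase contributes $m\sqrt\kappa+o_{\Pr}(1)$ to $\mathcal R_T/\sqrt T$. By Lemma 1, the contribution of the third converges in law to $|NH|^2/\sqrt\kappa$, whose mean is $m\sqrt\kappa$. Hence $\mathfrak c=2m\sqrt\kappa$. ■

**Example 1:** For $n=m=1$,
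$$\kappa=\frac{P^2F^2}{1-F^2}\cdot\frac WJ.$$
Here $JW\ge1$, with equality only for Gaussian disturbances. At a fixed variance, non-Gaussianity thus reduces the optimal constant by the factor $\sqrt{JW}$. By Theorem 2, both bounds on the constant of Algorithm 1 fall by the same factor.

## V. Conclusions

For almost every linear system with a known, smooth, strongly log-concave disturbance density, gains drawn from the posterior provide enough excitation to identify the system from one trajectory. The resulting information is asymptotically random, while credible ellipsoids remain calibrated. The regret constant lies strictly between $\sqrt{3/2}$ and $\sqrt2$ times the best constant available with a known horizon.

Three questions remain open: (i) whether the conclusions hold for every regular system, (ii) whether the mean in Theorem 2 has a closed form, and (iii) what the optimal constant is when the horizon is unknown.
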